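# Worst-case feedback capacity and coding for the binary channel with a no-repeated-ones input constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a binary channel with noiseless feedback is studied under the $(1,\infty)$-RLL input constraint, which forbids consecutive ones, when the errors are chosen by an adversary. The two types of error have positive costs, one of which may be infinite, and the adversary has a total budget of $\tau n$ for $n$ channel uses. The largest rate that can be decoded with no error is determined for all such costs and all $\tau>0$. For unit costs, it is an explicit curve that ends in the line $(1-3\tau)\log_2\nu$, where $\nu^4=\nu^3+1$. For every $0<\tau\le 1/3$, this rate is strictly below the feedback capacity of the input-constrained BSC$(\tau)$ found by Sabag, Permuter and Kashyap. Their coding theorem therefore cannot be extended to worst-case errors at the same rate, although without the constraint this is possible for $\tau\le(3-\sqrt5)/4$. The capacity is achieved by a deterministic scheme that combines interval partitioning with a game played on the messages whose intervals have been cut. The worst-case capacities of the input-constrained S- and Z-channels follow as special cases.

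## I. Introduction

Suppose that bits are sent with noiseless feedback, and that an adversary may flip any fraction $\tau$ of them. Berlekamp [2] and Zigangirov [3] found the largest rate that can always be decoded. It equals $1-H_2(\tau)$ for $\tau\le(3-\sqrt5)/4$, and $(1-3\tau)\log\lambda$ from there to $\tau=1/3$, where $\lambda$ is the golden ratio. Over the first range, the Shannon capacity of the binary symmetric channel (BSC) is thus achieved against every error pattern. A special case of our setting is the same problem when the input may not contain adjacent ones. We will show that its capacity, for $0<\tau\le1/3$, is

$$
C(\tau)=\max_{0<\theta\le\nu^{-3}}\left\{\tau\log\theta-\log\frac{\sqrt{5\theta^2+6\theta+5}-1-\theta}{2}\right\},\tag{1}
$$

where $\nu\approx1.3803$ is the positive root of $\nu^4=\nu^3+1$.

For random errors, the feedback capacity under this constraint was computed by Sabag, Permuter and Kashyap [1] for every binary-input binary-output channel. They achieved it with a randomized posterior matching scheme whose error probability vanishes, and they gave a zero-error scheme for the S-channel. Formula (1) tells exactly how much of their BSC rate survives when every pattern of $\tau n$ errors must be corrected. Some rate is lost at every noise level. At $\tau=0.1$, for instance, (1) gives $0.358$ bits, while their capacity is $0.444$ bits. For small $\tau$, (1) is even below the Shannon capacity of the constrained BSC *without* feedback [4].

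Worst-case coding with feedback is equivalent to the Rényi–Ulam game of searching with lies [5], [6]. In that language, our constraint requires consecutive questions to be disjoint sets. Lies with different costs were studied in [7] for a fixed budget. Linear budgets were studied in [8] for larger alphabets and in [9] for the Z-channel, with unrestricted inputs. Forbidden substrings appear in [10], where they restrict the lies and not the questions. We know of no earlier determination of the capacity against a linear number of bit flips under a runlength constraint.

Our scheme starts from the interval method of Horstein [11], which underlies posterior matching [12], and it uses the *history bits* of [1]. A message whose interval is cut cannot follow both parts of it, and a random choice between the parts is of no use against an adversary. We move such messages to a short list, on which a separate game is played. The main difficulty is that one listed message may gain a large lead, and the unlisted messages must then be pushed back without a loss of rate. This is done by making the leader send an alternating sequence, and by biasing the partition against any alternating sequence that has recently agreed with the output. The bias is computed from a statistic of the Shiryaev–Roberts type [13]. A division into groups of messages and individually tracked competitors also appears in Zong's work [14] on error exponents of unconstrained memoryless channels.

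The converse cannot rely on the usual volume count, because the input composition of a message depends on the outputs. We use instead Augustin's idea of choosing a tilting parameter separately in each subblock, as presented by Nakiboğlu [15]. It is combined with a constrained version of Berlekamp's three-message argument [2].

Section II defines the problem, and Section III states the results. Section IV describes the partition on which both bounds are built. The coding scheme is given in Section V and analyzed in Section VI. Section VII proves the converse, and Section VIII concludes. Computations are deferred to the appendices.

## II. Notation and Problem Definition

We write $y^t=(y_1,\dots,y_t)$ and $\bar a=1-a$. The binary entropy function is $H_2$, the base of $\log$ is $2$, and $\lambda=(1+\sqrt5)/2$.

The channel is described by two costs $c_0,c_1\in(0,\infty]$, not both infinite. Turning the input $x$ into the output $y$ costs $d(x,y)$, where

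$$
d(0,1)=c_0,\qquad d(1,0)=c_1,\qquad d(0,0)=d(1,1)=0 .
$$

The largest *finite* cost is denoted by $c$. As in [1], the S-channel allows only $0\to1$ errors ($c_0=1$, $c_1=\infty$), and the Z-channel allows only $1\to0$ errors ($c_0=\infty$, $c_1=1$).

**Definition 1.** An $(n,M)$ *code* consists of functions $f_t:\{1,\dots,M\}\times\{0,1\}^{t-1}\to\{0,1\}$, $t=1,\dots,n$, such that the sequence $(f_t(m,y^{t-1}))_t$ never contains consecutive ones. The *cost of message $m$* on $y^t$ is

$$
e_m(y^t)=\sum_{i=1}^t d\big(f_i(m,y^{i-1}),y_i\big).
$$

The code *corrects $\tau$* if, for every $y^n$, at most one message satisfies $e_m(y^n)\le\tau n$.

This is exactly the condition for error-free decoding against an adversary who knows the message and has budget $\tau n$. Let $M(n,\tau)$ be the largest size of a code of length $n$ that corrects $\tau$. The *worst-case feedback capacity* is

$$
C(\tau)=\lim_{n\to\infty}\tfrac1n\log M(n,\tau).
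$$

The existence of the limit is part of our result.

## III. Main Results

### A. Worst-case feedback capacity

Define

$$
\tau^*=\min\left\{\frac{c_0}2,\ \frac{c_1}2,\ \frac{c_1+\max(c_0,c_1)}6\right\}.\tag{2}
$$

For $\theta\in(0,1)$, let $\rho(\theta)$ be the solution in $(0,1)$ of

$$
\frac{1-\rho}{1-\theta^{c_1}}+\frac{1-\rho^2}{1-\theta^{c_0+c_1}}=1,\tag{3}
$$

with the convention $\theta^\infty=0$.

**Lemma III.1.** *The solution $\rho(\theta)$ is unique, continuous in $\theta$, and at least $1/\lambda$. The equation $\rho(\theta)=\theta^{\tau^*}$ has a smallest root $\theta^*$ in $(0,1)$, and $\rho(\theta)>\theta^{\tau^*}$ for $0<\theta<\theta^*$.*

The proof appears in Appendix A.

**Theorem III.1 (Capacity).** *Let $c_0,c_1\in(0,\infty]$, not both infinite. For $0<\tau\le\tau^*$,*

$$
C(\tau)=R(\tau)\triangleq\max_{0<\theta\le\theta^*}\{\tau\log\theta-\log\rho(\theta)\}.\tag{4}
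$$

*For $\tau\ge\tau^*$, $C(\tau)=0$.*

Achievability is proved in Sections V and VI, and the converse in Section VII. The following special cases are evaluated in Appendix B.

**Corollary 1 (Symmetric errors).** *Let $c_0=c_1=1$. Then $\tau^*=1/3$, and $C(\tau)$ is given by (1) for $0<\tau\le 1/3$. There is a constant $\tau_c\approx0.1922$ such that*

$$
C(\tau)=(1-3\tau)\log\nu,\qquad \tau_c\le\tau\le1/3 .
$$

*As $\tau\to0$, $C(\tau)=\log\lambda+\tau\log\tau+O(\tau)$.*

The constraint therefore leaves Berlekamp's threshold $1/3$ unchanged. The constant $\log\lambda$ in his line is replaced by $\log\nu\approx0.4650$, which is the noiseless capacity of the $(3,\infty)$-RLL constraint.

**Corollary 2 (S-channel).** *If $c_0=1$ and $c_1=\infty$, then $C(\tau)=(1-2\tau)\log\lambda$ for $0<\tau\le1/2$.*

In the S-channel scheme of [1], each error prolongs the transmission by two symbols. With its message shaping chosen for the noiseless channel, that scheme is thus optimal in the worst case as well.

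**Corollary 3 (Z-channel).** *Let $c_0=\infty$ and $c_1=1$, and let $\psi\approx1.3247$ be the real root of $\psi^3=\psi+1$. For $0<\tau\le1/2$,*

$$
C(\tau)=\max_{1/\lambda<\rho\le1/\psi}\{\tau\log(\rho^2+\rho-1)-(1+2\tau)\log\rho\}.
$$

*This equals $(1-2\tau)\log\psi$ for $\tau_Z\le\tau\le1/2$, where $\tau_Z\approx0.2608$.*

### B. Worst-case errors decrease capacity

By [1, Theorem III.1 and Lemma III.1], the Shannon feedback capacity of the input-constrained BSC with crossover probability $\alpha\le1/2$ is

$$
C^{\mathrm{BSC}}(\alpha)=\max_{0\le z\le1}\frac{H_2(p)+pH_2(\alpha\bar\alpha/p)}{1+p}-H_2(\alpha),\qquad p=\alpha\bar z+\bar\alpha z .\tag{5}
$$

**Theorem III.2.** *For $c_0=c_1=1$ and $0<\alpha\le1/3$,*

$$
C^{\mathrm{BSC}}(\alpha)-C(\alpha)\ \ge\ \tfrac12\,\alpha\bar\alpha\log\nu\ >\ 0 .
$$

The proof appears in Appendix C. For small $\alpha$ the gap has a larger order. Each of the three capacities below equals $\log\lambda-A\,\alpha\log(1/\alpha)+O(\alpha)$.

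| Setting | $A$ |
|---|---|
| Random errors, with feedback [1, Theorem III.3] | $(2-\lambda)/(3-\lambda)\approx0.276$ |
| Random errors, without feedback [4] | $(2\lambda+2)/(4\lambda+3)\approx0.553$ |
| Worst-case errors, with feedback (Corollary 1) | $1$ |

Without the constraint, these three capacities coincide for small $\alpha$.

## IV. The Balanced Partition

Consider a collection of candidates, each of which sends its own input sequence. The *history bit* of a candidate is its last input, and a candidate is *available* if this bit is $0$.

Time is divided into *rounds*. At the start of a round, a set $A$ of available candidates is chosen. Those in $A$ send $1$ and the others send $0$. If the output is $0$, the round ends. Otherwise, every candidate sends the complement of its last bit, and the round ends after this second symbol. No candidate ever sends consecutive ones. The three possible output words are shown in Table I.

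**Table I. One round.**

| Output word | Cost in $A$ | Cost outside $A$ | Available afterwards |
|---|---|---|---|
| $0$ | $c_1$ | $0$ | $A^c$ |
| $10$ | $0$ | $c_0+c_1$ | $A$ |
| $11$ | $c_0$ | $c_0$ | $A$ |

Fix $\theta\in(0,1)$, and write $\rho=\rho(\theta)$, $\theta_0=\theta^{c_0}$ and $\theta_1=\theta^{c_1}$. Denote the two summands in (3) by $\delta$ and $\bar\delta$, respectively, and put $\sigma=\delta/\bar\delta$. Then

$$
\bar\delta+\theta_1\delta=\rho,\qquad \delta+\theta_0\theta_1\bar\delta=\rho^2 .\tag{6}
$$

Give a candidate that has cost $e$ at time $t$ a weight proportional to $\theta^e\rho^{-t}$. The *odds* of a set are its weight divided by the weight of its complement. If $A$ has odds $x$, the words $0$ and $10$ multiply the total weight by

$$
\varphi_0(x)=\frac{1+\theta_1x}{\rho(1+x)}\qquad\text{and}\qquad\varphi_{10}(x)=\frac{x+\theta_0\theta_1}{\rho^2(1+x)},
$$

respectively. By (6), both factors equal $1$ at $x=\sigma$, and we call such a partition *balanced*. The next lemma shows that opposite deviations from balance cannot increase the product of two total weights.

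**Lemma IV.1.** *Suppose that $\theta^{\tau^*}\le\rho$. Then $\theta_0,\theta_1\le\rho^2$ and $\sigma\le1/\rho$. Moreover, for every $\kappa>0$,*

$$
\varphi_0(\sigma\kappa)\,\varphi_0(\sigma/\kappa)\le1,\qquad\varphi_{10}(\sigma\kappa)\,\varphi_{10}(\sigma/\kappa)\le1 .
$$

*Proof.* Since $c_0,c_1\ge2\tau^*$, we have $\theta_0,\theta_1\le\theta^{2\tau^*}\le\rho^2$. Hence

$$
\sigma=\frac{1-\rho}{\rho-\theta_1}\le\frac{1-\rho}{\rho-\rho^2}=\frac1\rho .
$$

With $j=\kappa+\kappa^{-1}-2\ge0$, the two products equal

$$
\frac{(1+\theta_1\sigma)^2+\theta_1\sigma j}{\rho^2(1+\sigma)^2+\rho^2\sigma j}\qquad\text{and}\qquad\frac{(\sigma+\theta_0\theta_1)^2+\theta_0\theta_1\sigma j}{\rho^4(1+\sigma)^2+\rho^4\sigma j}.
$$

In each fraction, the terms without $j$ are equal by (6). The coefficient of $j$ is no larger in the numerator than in the denominator. ∎

The converse uses a dual form of (6), which holds for every $\theta\in(0,1)$. Define

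$$
q_0=\frac{\rho(1-\theta_0\theta_1)}{1-\theta_0\theta_1^2},\qquad q_{10}=\frac{\rho^2(1-\theta_1)}{1-\theta_0\theta_1^2}.
$$

Clearing the denominators in (3) gives $q_0+q_{10}=1$. Direct substitution gives

$$
\frac{q_0\theta_1}{\rho}+\frac{q_{10}}{\rho^2}=1,\qquad\frac{q_0}{\rho}+\frac{q_{10}\theta_0\theta_1}{\rho^2}=1 .\tag{7}
$$

## V. The Coding Scheme

The scheme has two stages that run simultaneously. The *interval stage* handles almost all messages, and the *list stage* handles at most $n+2$ of them. Every quantity below is a function of the past outputs, so both terminals can compute it.

In the construction and its analysis, both costs are finite and $\theta$ satisfies $\theta^{\tau^*}<\rho$. Put

$$
\gamma=\frac{\log\rho}{\log\theta}\in(0,\tau^*),\qquad\gamma'=\frac{\gamma+\tau^*}2 .
$$

Let $L$ be a multiple of $6$ with $(\gamma'-\gamma)L\ge2c$, and let $\eta=1/(2cL^2)$. The *score* of message $m$ at time $t$ is

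$$
u_m(t)=\gamma t-e_m(y^t)-\frac{\log M}{\log(1/\theta)} .\tag{8}
$$

Finally, let $z_1z_2z_3\ldots=101\ldots$ be the alternating sequence with ones at odd times.

### A. The interval stage

The candidates are the points $\xi\in[0,M)$, all of which are initially available. They transmit in rounds as in Section IV, and the last round may be truncated at time $n$. A point with cost $e$ at time $t$ has weight density $\theta^e\rho^{-t}/M$. The total weight is denoted by $S$, and it is initially $1$.

Three registers $(r,a,b)$, initially $(n+1,0,0)$, control the partition. Each round consists of the following steps.

1. *Deposit.* Replace $(r,a,b)$ by $(r-1,\,a+\delta,\,b+\bar\delta)$.

2. *Cut.* Compute
$$
\kappa=\frac{\delta r+\sigma b}{\delta r+a}.\tag{9}
$$
Find the smallest $\xi$ for which the available points of $[0,\xi)$ have odds $\sigma\kappa$. These points form the set $A$.

3. *Update.* Play the round. After the word $0$, replace $(a,b)$ by $(b/\rho,\ \theta_1a/\rho)$. After the word $10$, replace $(a,b)$ by $(a/\rho^2,\ \theta_0\theta_1b/\rho^2)$. After the word $11$, leave the registers unchanged.

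There are at most $n$ rounds, so $r\ge1$ throughout. A deposit changes neither $\kappa$ nor the sum $W=r+a+b$.

**Lemma V.1.** *The cut in Step 2 always exists.*

*Proof.* By continuity, it suffices to show that the available set has odds at least $\sigma\kappa$. This is clear in the first round. Consider a round played with the value $\kappa$, and let $\kappa'$ be the value of (9) after its update.

After the word $11$, the available set has odds $\sigma\kappa$, and $\kappa'=\kappa$.

After the word $10$, it has odds $\sigma\kappa/(\theta_0\theta_1)\ge\sigma\kappa$. Also $\kappa'\le\kappa$, since $a$ has increased and $b$ has decreased.

After the word $0$, it has odds $1/(\theta_1\sigma\kappa)$, so we need $\theta_1\sigma^2\kappa\kappa'\le1$. In terms of the registers before the update,

$$
\kappa\kappa'=\frac{\delta r+\sigma b}{\delta r+b/\rho}\cdot\frac{\delta r+\sigma\theta_1a/\rho}{\delta r+a}.
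$$

By Lemma IV.1, both factors are at most $1$, and so is $\theta_1\sigma^2$. ∎

Message $m$ owns the interval $[m-1,m)$. It becomes *split* when a cut first falls in the interior of this interval. Until then, all points of the interval send the same sequence, and message $m$ sends that sequence. Each round splits at most one message. The points of a split message continue to take part in the interval stage, but the message no longer follows them.

### B. The list stage

Time is also divided into *epochs* of $L$ symbols. Messages $1$ and $2$ are on the list from time $0$ and never follow their points. Any other message that is split in a round beginning with symbol $t+1$ sends zeros from that symbol to the end of the epoch containing it. It then joins the list.

The listed messages use the following patterns.

**Lemma V.2.** *Let $(\pi_i)$ be a probability vector whose entries are at most $1/2$. There are sequences $x_i\in\{0,1\}^L$ without consecutive ones such that*

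$$
\sum_i\pi_i\sum_{t=1}^Ld(x_{i,t},y_t)\ge\tau^*L\qquad\text{for every }y^L .
$$

*Proof.* Start with singleton groups, and merge the two lightest groups as long as there are at least four. This leaves three groups, one possibly empty, each of weight at most $1/2$. The heaviest has weight $p\in[1/3,1/2]$.

In *alternation*, the heaviest group sends $1010\ldots$ and the others send $0101\ldots$. In *rotation*, the three groups take turns sending $1$. When weight $x$ sends $1$, the weighted cost of the symbol is at least $h(x)=\min\{c_1x,c_0\bar x\}$.

If $c_1p\ge c_0\bar p$, then $h(p)=c_0\bar p$ and $h(\bar p)=c_0p$. Alternation then costs at least $c_0/2\ge\tau^*$ per symbol.

Otherwise, $h(x)=c_1x$ for all $x\le p$. Rotation then costs at least $c_1/3$ per symbol, and this is at least $\tau^*$ when $c_0\le c_1$. Alternation costs at least

$$
\tfrac12\big(c_1p+\min\{c_1\bar p,c_0p\}\big)\ge\min\left\{\frac{c_1}2,\frac{c_0+c_1}6\right\}
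$$

per symbol, and this is at least $\tau^*$ when $c_0>c_1$. ∎

At each time $t$ that is a multiple of $L$, after the new members have joined, compute

$$
v_i=\exp(\eta u_i(t)),\qquad F=\sum_{i<j}v_iv_j,\qquad\pi_i=\frac{v_i\sum_{j\ne i}v_j}{2F},\tag{10}
$$

where the indices range over the list. Note that $\sum_i\pi_i=1$ and $\pi_i\le1/2$. Let $i^*$ be the listed message with the largest score, with ties broken by index. The next epoch is played as follows.

- If $\pi_{i^*}\ge\gamma'/(2\tau^*)$, then $i^*$ sends $z_{t+1},\dots,z_{t+L}$, and every other listed message sends the complementary sequence.
- Otherwise, the listed messages send the sequences of Lemma V.2.

In both cases, the last symbol of the epoch is replaced by $0$ for all listed messages. This enforces the constraint between epochs. It does not alter the sequence of $i^*$ in the first case, because $z_{t+L}=0$.

### C. Combining the two stages

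The construction defines an $(n,M)$ code. Its guarantee, proved in Section VI, is the following.

**Theorem V.1.** *Let the costs be finite, and let $\theta\in(0,1)$ satisfy $\theta^{\tau^*}<\rho(\theta)$. There is a constant $K=K(\theta,c_0,c_1)$ such that, for all $n,M\ge2$ and every $y^n$, all messages but at most one satisfy*

$$
e_m(y^n)\ge\frac{n\log(1/\rho(\theta))-\log M}{\log(1/\theta)}-K\log n .
$$

*Proof of achievability in Theorem III.1.* Fix $\theta<\theta^*$. For finite costs, Lemma III.1 and Theorem V.1 give

$$
\log M(n,\tau)\ge n\big(\tau\log\theta-\log\rho(\theta)\big)-O(\log n).
$$

If one cost is infinite, replace it by a large finite number. This only helps the adversary. It leaves $\tau^*$ unchanged once the new cost is at least twice the other, and the new value of $\rho(\theta)$ tends to the original one. Theorem V.1 therefore applies, and it gives the same rate in the limit.

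Taking the supremum over $\theta<\theta^*$ and using the continuity of $\rho$, we obtain $\liminf_n\frac1n\log M(n,\tau)\ge R(\tau)$. ∎

## VI. Analysis: Proof of Theorem V.1

### A. Preliminaries

Fix $y^n$, and define

$$
g(t)=\gamma t-\sum_{i\le t}d(z_i,y_i),\qquad D(t)=g(t)-\min_{0\le s\le t}g(s)\ge0 .
$$

Thus $D(t)$ is the largest score that a message can have gained by sending $z$ over a period ending at time $t$. Each of $u_m$, $g$ and $D$ changes by at most $c$ per symbol. In addition,

$$
g(t')-g(t)\le D(t')-D(t)\qquad\text{for }t'\ge t .\tag{11}
$$

We will show that a listed message has score at most $D+O(\log n)$, while a message joins the list with score at most $-D+O(\log n)$. The two bounds cancel in each product $v_iv_j$ that a new member adds to $F$.

### B. Analysis

A *boundary* is time $0$ or the end of a completed round. Put $\delta_{\min}=\min\{\delta,\bar\delta\}$ and

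$$
J_0=c+\frac{\log((n+1)/\delta_{\min})}{\log(1/\theta)} .
$$

**Lemma VI.1.** *If message $m$ has followed its points up to a boundary $t$, then $u_m(t)+D(t)\le J_0$.*

*Proof.* We first show that $SW\le n+1$ at every boundary. Equality holds at time $0$. In a given round, put $P=\delta r+a$ and $P'=\bar\delta r+b$. Then $W=P+P'$, and $P/P'=\sigma/\kappa$ by (9).

By (6), the word $0$ changes $W$ to $(P'+\theta_1P)/\rho$, and the word $10$ changes it to $(P+\theta_0\theta_1P')/\rho^2$. Hence a word $\omega\in\{0,10\}$ multiplies $W$ by $\varphi_\omega(\sigma/\kappa)$ and $S$ by $\varphi_\omega(\sigma\kappa)$. The word $11$ leaves $W$ unchanged and multiplies $S$ by $\theta_0/\rho^2$. By Lemma IV.1, $SW$ never increases.

We next show that, for all boundaries $s\le t$, the value of $W$ at time $t$ satisfies

$$
W\ge\delta_{\min}\,\theta^{-(g(t)-g(s))}.\tag{12}
$$

For $s=t$ this follows from $r\ge1$. For $s<t$, follow the amount deposited just after time $s$ into register $a$ if $z_{s+1}=1$, and into register $b$ if $z_{s+1}=0$. It is initially at least $\delta_{\min}$.

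In each round, $z$ behaves like a point of $A$ if its next bit is $1$, and like a point outside $A$ otherwise. The word $0$ flips the next bit of $z$ and also exchanges the registers. The other two words do neither. The amount therefore lies in $a$ exactly when the next bit of $z$ is $1$.

Let $\Delta g$ be the change of $g$ over a round. By Table I, the words $0$ and $10$ multiply the amount by $\theta^{-\Delta g}$. The word $11$ multiplies it by $1\ge\theta_0/\rho^2=\theta^{-\Delta g}$. This proves (12).

Every time is a boundary or immediately follows one. Some boundary $s\le t$ therefore has $g(t)-g(s)\ge D(t)-c$. Consequently,

$$
\theta^{-u_m(t)}\overset{(a)}{\le}S\le\frac{n+1}W\overset{(b)}{\le}\frac{n+1}{\delta_{\min}}\,\theta^{D(t)-c},
$$

where (a) holds because $\theta^{-u_m(t)}$ is the weight of $[m-1,m)$, and (b) follows from (12). Taking logarithms gives the lemma. ∎

A message joins the list at most $L$ symbols after it stops following its points. At the time $t$ when it joins,

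$$
u_m(t)+D(t)\le J\triangleq J_0+2cL .\tag{13}
$$

This also holds for messages $1$ and $2$ at time $0$.

**Lemma VI.2.** *The sum $F$, taken over the messages that are listed at the start of a complete epoch, does not increase over that epoch.*

*Proof.* Under the first rule of Section V-B, at each symbol either $i^*$ or all other listed messages disagree with the output. The $\pi$-weighted cost per symbol is then at least $\min\{c_0,c_1\}\,\pi_{i^*}\ge2\tau^*\pi_{i^*}\ge\gamma'$. Under the second rule, Lemma V.2 applies. Replacing the last symbol changes each cost by at most $c$. In both cases, the score increments $\Delta_i$ over the epoch satisfy

$$
\sum_i\pi_i\Delta_i\le\gamma L-\gamma'L+c\le-c,\qquad|\Delta_i|\le cL .\tag{14}
$$

Therefore

$$
\begin{aligned}
\sum_{i<j}v_iv_j\exp\big(\eta(\Delta_i+\Delta_j)\big)
&\overset{(a)}{\le}F\Big(1+2\eta\sum_i\pi_i\Delta_i+4\eta^2c^2L^2\Big)\\
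&\overset{(b)}{\le}F,
\end{aligned}
$$

where (a) follows from (10) and from $\exp(x)\le1+x+x^2$ for $|x|\le1$, and (b) follows from (14) and $\eta=1/(2cL^2)$. ∎

Set $\epsilon=\tau^*/\gamma'-1\in(0,1)$, and define

$$
B=J+cL+\frac1\eta\ln\frac{(n+2)^2}\epsilon,\qquad\Phi=\exp\big(\eta(B+cL+J)\big).
$$

**Lemma VI.3.** *Let $t\le n$ be a multiple of $L$, and let $N$ be the size of the list after the new members have joined. Then*

(i) *every listed message satisfies $u_i(t)\le B+cL+D(t)$;*

(ii) *$F\le\binom N2\Phi$.*

*Proof.* Both claims hold at time $0$, when all scores are negative. Suppose that they hold at time $t$, and let $i$ be listed at that time.

If $u_i(t)\le B$, then $u_i(t+L)\le B+cL$, so (i) holds for $i$ at time $t+L$.

If $u_i(t)>B$, put $\hat v=\sum_{j\ne i}v_j$. By (ii) and $N\le n+2$,

$$
\frac{\hat v}{v_i}\le\frac F{v_i^2}\le(n+2)^2\exp\big(\eta(cL+J-B)\big)=\epsilon<1 .
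$$

Hence $i=i^*$. Moreover, $F\le v_i\hat v+\hat v^2/2\le(1+\epsilon)v_i\hat v$, which gives

$$
\pi_i\ge\frac1{2(1+\epsilon)}=\frac{\gamma'}{2\tau^*}.
$$

Message $i$ thus sends $z$ throughout the epoch, and its score changes by $g(t+L)-g(t)$. By (11), claim (i) holds for $i$ at time $t+L$.

The messages that join at time $t+L$ satisfy (i) by (13). For (ii), Lemma VI.2 bounds the contribution of the old pairs. Each new pair consists of a new member $m$ and another listed message $i$. By (13) and (i), at time $t+L$,

$$
u_m+u_i\le(J-D)+(B+cL+D)=B+cL+J .
$$

Each new pair therefore contributes at most $\Phi$, which proves (ii). ∎

*Proof of Theorem V.1.* Let $T=L\lfloor n/L\rfloor$. A message that is not listed at time $T$ has followed its points up to some boundary $t\ge n-L$. By Lemma VI.1, its final score is at most $J_0+cL$.

By Lemma VI.3, any two messages listed at time $T$ satisfy

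$$
u_i(T)+u_j(T)\le B+cL+J+\frac2\eta\ln(n+2).
$$

At most one listed message has a score above half of the right-hand side. The remaining symbols add at most $cL$ to any score. Since $J$ and $B$ are $O(\log n)$ uniformly in $M$, all messages but at most one have $u_m(n)\le K\log n$. The theorem follows from (8). ∎

## VII. The Converse

In this section, one of the costs may again be infinite.

### A. Safe messages

Call message $m$ *safe* at $y^t$ if

$$
e_m(y^t)+\tau^*(n-t)+2c\le\tau n .
$$

**Lemma VII.1.** *If a code corrects $\tau$, then at most two messages are safe at any $y^t$.*

*Proof.* Suppose that three messages are safe, and put $s=n-t$. We extend $y^t$ so that two of them pay at most $\tau^*s+2c$ more, which contradicts Definition 1. We may assume $s\ge1$.

If $\tau^*=c_1/2$, output zeros. Each message pays at most $c_1\lceil s/2\rceil$.

If $\tau^*=c_0/2$, output the OR of the inputs of two of the messages. Each of them pays only when the other sends $1$, so it pays at most $c_0\lceil s/2\rceil$.

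Otherwise, both costs are finite and $6\tau^*=c_1+c$. Output the majority of the three inputs until two messages have each paid at least $\tau^*s$. If this never happens, we are done. Suppose that it happens after $s'$ symbols.

At each of these symbols, at most one message pays. It pays $c_1$ if exactly one input is $1$, and $c_0$ if exactly two are. By the constraint, the latter cannot occur twice in a row. Two consecutive symbols thus cost at most $c_1+c$ in total, and the three messages together have paid at most $3\tau^*s'+c$.

Let $m_2$ be the second message to reach $\tau^*s$, and let $m_3$ be the one that has not reached it. Then $m_2$ has paid at most $\tau^*s+c$, and $m_3$ has paid at most $3\tau^*s'+c-2\tau^*s$.

From now on, output the input of $m_2$. Message $m_3$ pays $c_0$ only when $m_2$ sends $1$, and $c_1$ only when $m_3$ sends $1$. Its further cost is at most

$$
(c_0+c_1)\lceil(s-s')/2\rceil\le3\tau^*(s-s')+c .
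$$

Its total is therefore at most $\tau^*s+2c$. ∎

### B. A test distribution

In the rest of this section, $L$ is an arbitrary positive integer. A *strategy* of length $L$ is a rule $x_t(y^{t-1})$, $t\le L$, that never produces consecutive ones. Its cost on $y\in\{0,1\}^L$ is denoted by $e(y)$.

**Lemma VII.2.** *There is a distribution $Q$ on $\{0,1\}^L$ with the following property. For every strategy, there are distributions $V_\theta$ on $\{0,1\}^L$, continuous in $\theta\in(0,1)$, such that*

$$
V_\theta(y)\le4(L+1)\,\rho(\theta)^{-L}\,\theta^{e(y)}\,Q(y)\qquad\text{for all }y .\tag{15}
$$

*Proof.* Generate outputs by concatenating independent words $0$ and $10$, with probabilities $q_0$ and $q_{10}$. Let $Q_\theta$ be the law of the first $L$ symbols. Extend the strategy by zeros after time $L$.

If the strategy begins a word with the input $1$, its next input is $0$. The words $0$ and $10$ then cost $c_1$ and $0$, respectively. If it begins with the input $0$, they cost $0$ and at most $c_0+c_1$. By (7), the quantity $\theta^{\text{cost}}\rho^{-\text{time}}$ is a submartingale along the ends of the words.

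Stop at the first end of a word at or after time $L$, which occurs by time $L+1$. Since costs are nonnegative, we obtain

$$
Z_\theta\triangleq\sum_yQ_\theta(y)\theta^{e(y)}\ge\rho^{L+1}\ge\rho^L/2 .
$$

Set $V_\theta(y)=Q_\theta(y)\theta^{e(y)}/Z_\theta$.

Now classify the sequences without consecutive ones by their number of ones and their last symbol. There are at most $2(L+1)$ classes, and $Q_\theta$ is constant on each. Let $Q$ choose a nonempty class uniformly and then a member of it uniformly. Then $Q_\theta\le2(L+1)Q$ for all $\theta$, and (15) follows. ∎

### C. The upper bound

*Proof of the converse in Theorem III.1.* Fix $0<\tau'<\tau<\tau^*$ and $L$. Put $\mu=R(\tau')/(\tau^*-\tau')$. Evaluating (4) at $\theta^*$ shows that $\mu\ge\log(1/\theta^*)$.

*Choosing $\theta$ in one subblock.* The relative entropy of $V_\theta$ with respect to $Q$ is nonnegative. Together with (15) and $\rho\ge1/\lambda$, this gives

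$$
\mathbb E_{V_\theta}[e]\,\log(1/\theta)\le L\log\lambda+\log(4(L+1)).
$$

There is thus a $\theta_{\min}\in(0,\theta^*)$, independent of the strategy, at which $\mathbb E_{V_\theta}[e]\le\tau'L$.

Given a strategy, choose $\theta=\theta^*$ if $\mathbb E_{V_{\theta^*}}[e]\le\tau'L$. Otherwise, use the intermediate value theorem to choose $\theta\in[\theta_{\min},\theta^*]$ with $\mathbb E_{V_\theta}[e]=\tau'L$. Define

$$
G=\tau^*L-e,\qquad I=e\log\theta-L\log\rho(\theta).
$$

Under $V_\theta$, we claim that

$$
\mathbb E[G]\ge(\tau^*-\tau')L,\qquad\mathbb E[I]\le\mu\,\mathbb E[G].\tag{16}
$$

The first inequality is immediate. For the second, the first choice gives $I=G\log(1/\theta^*)$, and the second choice gives $\mathbb E[I]\le LR(\tau')=\mu\,\mathbb E[G]$.

By (15), $V_\theta$ gives no mass to outputs of infinite cost. Hence $G$ and $I$ are bounded by a constant that does not depend on the strategy.

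*Joining the subblocks.* Take an $(n,M)$ code that corrects $\tau$, and fix a message $m$. Generate $N=\lfloor n/L\rfloor$ output subblocks in succession. Given the past outputs, the encoder of $m$ defines a strategy for the next subblock. Choose $\theta$ for it as above, and draw the subblock from $V_\theta$. Let $V^{(m)}$ be the resulting law, and let $G_i$ and $I_i$ be the variables of subblock $i$.

The inequalities (16) hold conditionally on the past. Apply Kolmogorov's maximal inequality to the two martingales obtained by centering $G_i$ and $I_i-\mu G_i$. With probability at least $1/2$, for all $k\le N$,

$$
\sum_{i\le k}G_i\ge(\tau^*-\tau')kL-K'\sqrt n,\qquad\sum_{i\le k}I_i\le\mu\sum_{i\le k}G_i+K'\sqrt n .\tag{17}
$$

Here $K'$ does not depend on $n$, the code or the message.

Message $m$ is safe at time $kL$ exactly when $\sum_{i\le k}G_i\ge(\tau^*-\tau)n+2c$. For large $n$, on the event (17), this holds at $k=N$ because $\tau'<\tau$. At the first such $k$, the sum exceeds the threshold by at most $\tau^*L$. The second inequality in (17) then gives $\sum_{i\le k}I_i\le nR(\tau')+O(\sqrt n)$. Multiplying (15) over the first $k$ subblocks, we get

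$$
V^{(m)}(y^{kL})\le2^\Gamma Q^{\otimes k}(y^{kL}),\qquad\Gamma=nR(\tau')+\frac nL\log(4(L+1))+O(\sqrt n).
$$

It follows that, for every message $m$,

$$
\frac12\le2^\Gamma\sum_{k=1}^NQ^{\otimes k}\{y^{kL}:m\text{ is safe at }y^{kL}\}.
$$

*Counting the messages.* Sum the last inequality over $m$ and apply Lemma VII.1. This gives $M\le4N2^\Gamma$, so

$$
\limsup_{n\to\infty}\frac1n\log M(n,\tau)\le R(\tau')+\frac{\log(4(L+1))}L .
$$

Let $L\to\infty$ and then $\tau'\uparrow\tau$. The function $R$ is finite and convex, and hence continuous on $(0,\tau^*)$. This proves the converse for $\tau<\tau^*$.

Finally, for $\theta\le\theta^*$ we have $\tau^*\log\theta\le\log\rho(\theta)$. Thus $0\le R(\tau)\le(1-\tau/\tau^*)\log\lambda$ for $0<\tau\le\tau^*$. Since $M(n,\tau)$ is nonincreasing in $\tau$, we conclude that $C(\tau)=0=R(\tau^*)$ for all $\tau\ge\tau^*$. ∎

## VIII. Summary and Concluding Remarks

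The worst-case feedback capacity of the binary channel with no repeated ones was determined for all error costs under a single linear budget. For the S-channel, the zero-error scheme of [1] is already optimal. For symmetric errors, the Shannon feedback capacity of [1] cannot be reached at any error fraction in $(0,1/3]$, and (1) is the best possible rate.

Both bounds rest on the first two rows of Table I. The partition (6) makes the words $0$ and $10$ equally useful to the adversary, and the distribution in (7) makes the two ways of playing a round equally useful to the encoder. This structure is particular to the $(1,\infty)$-RLL constraint. We have not treated longer runlength constraints, or separate budgets for the two types of error.

## Appendix A: Proof of Lemma III.1

The left-hand side of (3) is strictly decreasing in $\rho\in[0,1]$. It is at least $2$ at $\rho=0$ and vanishes at $\rho=1$. The solution is therefore unique and continuous in $\theta$. Both denominators are at most $1$, so $(1-\rho)+(1-\rho^2)\le1$, that is, $\rho\ge1/\lambda$. In particular, $\rho(\theta)>\theta^{\tau^*}$ for small $\theta$.

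Substitute $\rho=\theta^{\tau^*}$ into the left-hand side of (3), and let $\theta\uparrow1$. The limit is

$$
\frac{\tau^*}{c_1}+\frac{2\tau^*}{c_0+c_1},
$$

where a term with an infinite denominator is $0$. This limit is less than $1$ in every case:

- If $c_1=\infty$, it is $0$.
- If $c_0\le c_1<\infty$, then $\tau^*\le c_1/3$, and it is less than $\frac13+\frac23$.
- If $c_0>c_1$, then $\tau^*\le c_1/2$, and it is less than $\frac12+\frac12$.

Hence $\rho(\theta)<\theta^{\tau^*}$ near $\theta=1$, and the lemma follows by continuity. ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* Here $\tau^*=1/3$, and (3) becomes $\rho^2+(1+\theta)\rho=1+\theta+\theta^2$. Its positive root is

$$
\rho(\theta)=\tfrac12\big(\sqrt{5\theta^2+6\theta+5}-1-\theta\big).
$$

Substituting $\theta=\rho^3$ into the quadratic gives $(\rho^2-1)(\rho^4+\rho-1)=0$. Thus $\rho(\theta^*)=1/\nu$ and $\theta^*=\nu^{-3}$, which proves (1).

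The derivative of the objective in (1) has the sign of $\tau-\theta\rho'(\theta)/\rho(\theta)$, where

$$
\rho'(\theta)=\frac12\left(\frac{5\theta+3}{\sqrt{5\theta^2+6\theta+5}}-1\right).
$$

The function $\rho'$ is positive, increasing, and less than $1/\lambda\le\rho$. Hence $\theta/\rho$ is increasing, and so is $\theta\rho'/\rho$. The maximum is therefore attained at $\theta^*$ whenever

$$
\tau\ge\tau_c\triangleq\nu^{-2}\rho'(\nu^{-3})\approx0.1922,
$$

and its value is then $(1-3\tau)\log\nu$.

For the expansion, $\ln(\lambda\rho(\theta))$ lies between two positive multiples of $\theta$ on $(0,\theta^*]$. For fixed $A>0$ and small $\tau$, the maximum of $\tau\ln\theta-A\theta$ on this interval is $\tau\ln\tau-\tau(1+\ln A)$. This gives $C(\tau)=\log\lambda+\tau\log\tau+O(\tau)$.

*Corollary 2.* Here $\tau^*=1/2$, and (3) gives $\rho(\theta)=1/\lambda$ for all $\theta$. The maximum in (4) is attained at $\theta^*=\lambda^{-2}$.

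*Corollary 3.* Here $\tau^*=1/2$, and (3) gives $\theta=(\rho^2+\rho-1)/\rho^2$, which is increasing on $(1/\lambda,1)$. The equation $\theta=\rho^2$ factors as $(\rho-1)(\rho^3+\rho^2-1)=0$, so $\rho(\theta^*)=1/\psi$. This gives the stated formula.

The derivative of its objective has the sign of $\tau(2-\rho)-(\rho^2+\rho-1)$, which decreases in $\rho$. The maximum is at $\rho=1/\psi$ whenever

$$
\tau\ge\tau_Z\triangleq\frac{\psi^{-2}+\psi^{-1}-1}{2-\psi^{-1}}\approx0.2608,
$$

and its value is then $(1-2\tau)\log\psi$. ∎

## Appendix C: Proof of Theorem III.2

Let $\theta\le\theta^*$ attain the maximum in (1) at $\tau=\alpha$. Play one round over the BSC$(\alpha)$, with a first input $U\sim\mathrm{Bernoulli}(\delta)$. Let $\Omega\in\{0,10,11\}$ be the output word, and let $e(U,\Omega)$ be the number of errors.

Put $p=\alpha\bar\delta+\bar\alpha\delta$. Then $\Pr[\Omega=0]=\bar p$ and $\Pr[\Omega=11]=\alpha\bar\alpha$. The expected length of the round is $1+p$, and the expected number of errors is $(1+p)\alpha$. Moreover,

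$$
I(U;\Omega)=H_2(p)+pH_2(\alpha\bar\alpha/p)-(1+p)H_2(\alpha).
$$

By (6) and Table I, the sum $Z(\omega)=\sum_u\Pr[U=u]\,\theta^{e(u,\omega)}$ equals $\rho$, $\rho^2$ and $\theta$ for $\omega=0$, $10$ and $11$, respectively. Therefore

$$
\begin{aligned}
(1+p)\,C^{\mathrm{BSC}}(\alpha)&\overset{(a)}{\ge}I(U;\Omega)\overset{(b)}{\ge}\mathbb E\left[\log\frac{\theta^{e(U,\Omega)}}{Z(\Omega)}\right]\\
&=(1+p)(\alpha\log\theta-\log\rho)+\alpha\bar\alpha\log\frac{\rho^2}\theta\\
&\overset{(c)}{\ge}(1+p)\,C(\alpha)+\alpha\bar\alpha\log\nu,
\end{aligned}
$$

where:

- (a) follows from (5) with $z=\delta$;
- (b) follows from the nonnegativity of the relative entropy between the posterior of $U$ and the distribution $\Pr[U=u]\,\theta^{e(u,\omega)}/Z(\omega)$;
- (c) follows from $\rho\ge\theta^{1/3}$ and $\theta\le\nu^{-3}$.

Dividing by $1+p\le2$ completes the proof. ∎
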